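# Multi-task Partial AUC Maximization without Surrogates: Near-Optimal Complexity for Any Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for partial AUC maximization concern a substitute objective, in which the 0-1 pairwise loss is replaced by a surrogate. This paper treats the measure itself, as a multi-block bilevel problem whose sample objectives are piecewise constant and whose lower-level solutions are quantiles. We assume that the true and false positive rates are smooth in the weights and the threshold, and that the relevant quantiles are nondegenerate. For smooth scorers, a single-loop method then finds an $\epsilon$-stationary point of the exact multi-task partial AUC with $O(\epsilon^{-3}\log^2(1/\epsilon))$ evaluations. The bound depends on neither the dimension nor the number of tasks, and $\Omega(\epsilon^{-3})$ evaluations are necessary. We also determine the cost of narrowing the false positive range. For width $\gamma$ and $M$-smooth scorers with $M\gtrsim 1/(\gamma+\epsilon)$, the complexity is $\widetilde\Theta\big(\min\{M,\epsilon^{-1}\}/((\gamma+\epsilon)\epsilon^{3})\big)$, which reaches $\Theta(\epsilon^{-5})$ at a single operating point. The main tool is an exactly unbiased gradient estimator for the 0-1 partial AUC with finite variance and finite expected cost.

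## 1 Introduction

The subject of this paper is the multi-block bilevel problem

$$
\begin{aligned}
&\max_{w\in\mathbb R^d}F(w):=\frac1m\sum_{i=1}^m\Big\{F_i(w):=\frac1\gamma\int_\rho^{\rho+\gamma}\Pr_{x\sim\mathcal P_i^+}\big[h_i(w;x)>\lambda_i(w,u)\big]\,du\Big\}&&\text{(upper)}\\
&\text{s.t. }\ \lambda_i(w,u)\in\arg\min_{\lambda}\ u\lambda+\mathbb E_{x\sim\mathcal P_i^-}\big(h_i(w;x)-\lambda\big)_+ .&&\text{(lower)}
\end{aligned}\tag{1}
$$

Task $i$ has a scorer $h_i$, possibly nonconvex in $w$, and class distributions $\mathcal P_i^\pm$. The lower problem finds the threshold with false positive rate (FPR) $u$. The upper problem averages the true positive rate (TPR) over the *band* $[\rho,\rho+\gamma]\subseteq[0,1]$. Thus $F_i$ is the normalized partial area under the ROC curve (pAUC), and $\gamma=1$ gives the AUC. We also allow $\gamma=0$ with $0<\rho<1$, in which case $F_i$ is the TPR at FPR $\rho$.

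Problem (1) is a motivating application of the multi-block min-max bilevel method of Hu, Zhong and Yang [1]. To apply that method, they substitute a square loss for the 0-1 loss and a sigmoid for the top-$K$ selector, and they smooth and regularize the lower problem. With $O(m\epsilon^{-4})$ samples they reach a stationary point of the modified objective, which need not be close to stationary for (1).

Working with (1) directly raises three difficulties. The empirical pAUC has zero gradient almost everywhere. Smoothing it with a small bandwidth inflates both the variance and the Lipschitz constant of the stochastic gradient. Finally, each task has its own thresholds, and tracking all of them costs a factor $m$.

### 1.1 Related work

**Partial AUC maximization.** Zhu et al. [2] obtain $O(\epsilon^{-4})$ for nonconvex one-way pAUC, and Yao, Lin and Yang [3] obtain $\widetilde O(\epsilon^{-6})$ for a general band. Shao et al. [4] obtain $O(\epsilon^{-3})$ for a smoothed and regularized square-loss objective, with constants that grow as the smoothing is removed. All three results concern surrogate losses and a single task.

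**Direct optimization of ranking measures.** Ghanbari and Scheinberg [5] differentiate the population AUC of linear scorers under a Gaussian model. Kumar, Narasimhan and Cotter [6] differentiate through the thresholds after relaxing the rates. In statistics, maximizing a pairwise 0-1 criterion gives root-$n$ estimates [7], whereas a pointwise one gives cube-root estimates [8]. We know of no published dimension-free complexity bound for (1).

**Multi-block bilevel optimization.** For smooth sample objectives, blockwise variance reduction gives $O(m\epsilon^{-3})$ [9], and multilevel Monte Carlo removes the dependence on $m$ at a slower rate in $\epsilon$ [10]. Neither applies to (1). Our estimator combines three classical ideas: kernel U-statistics [11, 12], Bahadur's expansion of quantiles [13], and antithetic multilevel differences, which Blanchet, Glynn and Pei [14] applied to quantiles. Our update runs STORM [15] on each level. Multilevel estimation was combined with variance reduction before in [16].

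**Lower bounds.** Our hard instance builds on the chains of [17, 18]. The idea of hiding each link in many weakly biased coordinates is due to Peng, Tang and Jia [19]. Separating the newest link and localizing it in an auxiliary variable appears in Gu, Wu and Yang [20].

### 1.2 Our Contributions

Section 2.1 gives an unbiased estimator of $\nabla F$ and a single-loop algorithm that stores no per-task variables. Section 2.2 establishes the bounds below. Here $\bar\gamma=\gamma+\epsilon$, and every entry holds for all $m$.

| Band | Scorer | Upper bound | Lower bound |
|---|---|---|---|
| fixed width | smooth | $O(\epsilon^{-3}\log^2(1/\epsilon))$ | $\Omega(\epsilon^{-3})$ |
| width $\gamma$ | $M$-smooth, $1/\bar\gamma\lesssim M\le1/\epsilon$ | $\widetilde O(M\bar\gamma^{-1}\epsilon^{-3})$ | $\Omega(M\bar\gamma^{-1}\epsilon^{-3})$ |
| width $\gamma$ | Lipschitz | $O(\bar\gamma^{-1}\epsilon^{-4})$ | $\Omega(\bar\gamma^{-1}\epsilon^{-4})$ |
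| $\gamma=0$ | smooth | $O(\epsilon^{-5})$ | $\Omega(\epsilon^{-10/3})$ |

The first row is the main result. Up to logarithms, the exact pAUC of arbitrarily many tasks costs no more than a single smooth expected loss [18]. The last row is not tight, but it shows that this conclusion fails at a single operating point. Section 3 extends the upper bound to other ranking measures.

## 2 Proposed Algorithms and Convergence Analysis

**Notations.** We drop the index $i$ when discussing one task. The FPR and TPR are
$$U(w,s)=\Pr_{\mathcal P^-}[h(w;x)>s],\qquad V(w,s)=\Pr_{\mathcal P^+}[h(w;x)>s].$$
Put $p_-=-\partial_sU$, $p_+=-\partial_sV$, $j_-=\nabla_wU$ and $j_+=\nabla_wV$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. A function is $L$-smooth when its gradient is $L$-Lipschitz. We write $\mathbb A\phi$ for the average of $\phi-\mathbb E\phi$ over a batch. In the upper bounds, $\lesssim$, $\asymp$ and $O(\cdot)$ hide only functions of the constants $G,L,\mu$ below.

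**Definition 2.1.** An *oracle call* specifies a task, a class and a nonempty finite list of points $w$. The oracle draws one fresh example $x$ and returns $h(w;x)$ and $\nabla h(w;x)$ at those points. The cost of the call is the length of the list. An algorithm *finds an $\epsilon$-stationary point* if its output satisfies $\mathbb E\|\nabla F(\bar w)\|\le\epsilon$.

Our algorithm uses at most two points per call.

**Assumptions.** Let $G,L\ge1\ge\mu>0$.

**Assumption 2.2.** Every task satisfies the following.

1. $h(\cdot;x)$ is $G$-Lipschitz with values in $[0,1]$. At each $w$ it is differentiable for almost every $x$.
2. $U$ and $V$ are $L$-smooth on $\mathbb R^d\times\mathbb R$.
3. $p_-(w,s)\ge\mu$ whenever $U(w,s)\in\{\rho,\rho+\gamma\}\cap(0,1)$.

**Assumption 2.3.** Every $h(\cdot;x)$ is $M$-smooth, where $1\le M\le\infty$. The value $M=\infty$ imposes no condition.

Item 2 is a condition on the population, not on a finite data set. Item 3 says that the lower problem has curvature at least $\mu$ at the ends of the band, and it is vacuous for the AUC.

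For an example, take $h(w;x)=x_0+\varphi(w;x')$, where $\varphi\in[0,\frac14]$ is Lipschitz and smooth. Both assumptions hold if the conditional densities of $x_0$ are supported on $[0,\frac34]$, uniformly Lipschitz, and uniformly positive on each compact subset of $(0,\frac34)$. The algorithm does not need to know these densities.

### 2.1 The Proposed Algorithms

We begin with the quantity to be estimated. Let $r=\mu^2/(8L)$, and let $F_i^{\gamma'}$ be the objective of task $i$ on the band $[\rho,\rho+\gamma']$. By convention, true and estimated thresholds equal $2$ at $u=0$ and $-1$ at $u=1$. For a pair $\boldsymbol\lambda$ with $-1\le\lambda_2\le\lambda_1\le2$, define
$$a=j_+p_--p_+j_-,\qquad \Gamma(w,\boldsymbol\lambda)=\int_{\lambda_2}^{\lambda_1}a(w,s)\,ds .$$

**Lemma 2.4.** Under Assumption 2.2, every positive $\gamma'\in[\gamma,\max\{\gamma,r\}]$ satisfies
$$\nabla F_i^{\gamma'}(w)=\Gamma\big(w,(\lambda(w,\rho),\lambda(w,\rho+\gamma'))\big)/\gamma' .$$
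This gradient is $O(1)$, is $O(1)$-Lipschitz in $w$, and is within $O(\gamma'-\gamma)$ of $\nabla F_i(w)$.

The formula contains no inverse Hessian of the lower problem. Its integrand is bilinear in the two classes, so it can be estimated from pairs.

Let $K(t)=\frac{15}{16}(1-t^2)_+^2$, $K_b(t)=K(t/b)/b$ and $S_b(t)=\int_{-\infty}^tK_b$. *Level* $l\ge0$ has bandwidth, batch size and band width
$$b_l=2^{-l},\qquad n_l=4^l,\qquad \gamma_l=\max\{\gamma,rb_l\}.$$
We write $b,n$ when the level is clear.

A batch $\mathcal B$ consists of $n$ independent triples $(x_k^+,x_k^-,\tilde x_k)\sim\mathcal P^+\times\mathcal P^-\times\mathcal P^-$, with scores $h_k^+,h_k^-,\tilde h_k$. The third entries estimate the lower-level solution:
$$\hat U(w,s)=\frac1n\sum_kS_b(\tilde h_k-s),\qquad \hat\lambda(w,u)=\min\{s:\hat U(w,s)\le u\}.$$
The first two entries estimate $\Gamma$. With $\chi(s)=S_b(s-\lambda_2)-S_b(s-\lambda_1)$, set
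$$\hat\Gamma(w,\boldsymbol\lambda)=\frac1{n^2}\sum_{k,k'}\chi(h_k^+)\,K_b(h_k^+-h_{k'}^-)\,(\nabla h_k^+-\nabla h_{k'}^-),$$
$$g_l(w;\mathcal B)=\hat\Gamma\big(w,(\hat\lambda(w,\rho),\hat\lambda(w,\rho+\gamma_l))\big)/\gamma_l .$$

> **Algorithm 1: The level-$l$ difference $\Delta_l$**
>
> 1. Draw one task uniformly, and a batch $\mathcal B$ of size $n_l$ from that task.
> 2. If $l=0$, return $\Delta_0(w)=g_0(w;\mathcal B)$.
> 3. Otherwise split $\mathcal B$ into four equal parts and return $\Delta_l(w)=g_l(w;\mathcal B)-\frac14\sum_{k=1}^4g_{l-1}(w;\mathcal B_k)$.

For a fixed band, the variance of $g_l$ has two parts. The first has order $1/n$ and comes from a sample average that does not depend on the level, so it cancels in step 3. The second has order $b/n+1/(n^2b)\asymp b^3$, while the cost is only $b^{-2}$.

Fine levels change quickly with $w$, so each level receives its own momentum parameter $\beta_l$.

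> **Algorithm 2: Multilevel momentum ascent for (1)**
>
> **Require:** $w_0,\eta,T,(\beta_l,\nu_l)_{l\ge0}$. For $t=0,\dots,T-1$:
>
> 1. Independently for each level, draw a Poisson number of independent copies $\Delta_{l,j}$ of $\Delta_l$. The mean number is $\nu_l/\beta_l$ if $t=0$ and $\nu_l$ otherwise.
> 2. If $t=0$, set $z_l^0=\frac{\beta_l}{\nu_l}\sum_j\Delta_{l,j}(w_0)$. Otherwise set
> $$z_l^t=(1-\beta_l)z_l^{t-1}+\frac1{\nu_l}\sum_j\big[\Delta_{l,j}(w_t)-(1-\beta_l)\Delta_{l,j}(w_{t-1})\big].$$
> 3. Set $z^t=\sum_lz_l^t$ and $w_{t+1}=w_t+\eta z^t/\|z^t\|$, with $0/0=0$.
>
> Return a uniformly random one of $w_0,\dots,w_{T-1}$.

Our parameters satisfy $\sum_l\nu_l/\beta_l<\infty$, so only finitely many levels draw samples. They also give $\beta_l=1$ when $b_l\le\eta$. Hence only $O(\log(1/\epsilon))$ vectors are kept between iterations.

### 2.2 Convergence Analysis

Assumptions 2.2 and 2.3 are in force throughout. All proofs are in the appendices.

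#### 2.2.1 Error analysis of Algorithm 1

For each of the two problems in (1), we need a linear expansion of the estimation error and a bound on how fast that error changes. The lower problem comes first.

**Lemma 2.5.** Let $u\in\{\rho,\rho+\gamma_l\}\cap(0,1)$, $\lambda=\lambda(w,u)$ and $e(w)=\hat\lambda(w,u)-\lambda(w,u)$. Then:

- (a) $\|e(w)\|_{24}\lesssim b$.
- (b) $\big\|e(w)-\mathbb A\mathbf 1[\tilde h>\lambda]/p_-(w,\lambda)\big\|_2\lesssim b^{3/2}$.
- (c) If $M<\infty$, then $\|e(w)-e(w')\|_2^2\lesssim b\|w-w'\|^2$.

For the upper problem, put $\mathcal E=\hat\Gamma-\Gamma$ and
$$\phi_+=\mathbf 1[\lambda_2<h^+\le\lambda_1]\big(p_-(h^+)\nabla h^+-j_-(h^+)\big),$$
$$\phi_-=\mathbf 1[\lambda_2<h^-\le\lambda_1]\big(j_+(h^-)-p_+(h^-)\nabla h^-\big).$$

**Lemma 2.6.** For deterministic pairs $\boldsymbol\lambda,\boldsymbol\lambda'$:

- (a) $\|\mathcal E(w,\boldsymbol\lambda)-\mathbb A(\phi_++\phi_-)\|_2\lesssim b^{3/2}$.
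- (b) $\|\mathcal E(w,\boldsymbol\lambda)-\mathcal E(w,\boldsymbol\lambda')\|_2^2\lesssim b\|\boldsymbol\lambda-\boldsymbol\lambda'\|^2$.
- (c) If $M<\infty$, then $\|\mathcal E(w,\boldsymbol\lambda)-\mathcal E(w',\boldsymbol\lambda)\|_2^2\lesssim\big(b+M^2b^2(\lambda_1-\lambda_2+b)\big)\|w-w'\|^2$.

Together these control the differences. Define
$$v_l=b_l^3/\gamma_l^2,\qquad \kappa_l=b_l^{-1}+M\sqrt{\gamma_l/b_l}.$$

**Lemma 2.7.** We have $\sum_{l\ge0}\mathbb E\Delta_l(w)=\nabla F(w)$ and $\|\Delta_l(w)\|_2^2\lesssim v_l$. If $M<\infty$, then
$$\|\Delta_l(w)-\Delta_l(w')\|_2^2\lesssim v_l\kappa_l^2\|w-w'\|^2 .$$

In particular, let $\gamma>0$ and draw $l$ with probability $\pi_l\propto\sqrt{v_l/n_l}$. Then $\Delta_l(w)/\pi_l$ is an exactly unbiased estimator of $\nabla F(w)$ that touches one task. The product of its second moment and its expected cost is $O\big((\sum_l\sqrt{v_ln_l})^2\big)=O(1/\gamma)$.

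#### 2.2.2 Convergence analysis of Algorithm 2

**Theorem 2.8.** Let $0<\epsilon\le1$. With the parameters of Appendix A, Algorithm 2 finds an $\epsilon$-stationary point of (1) in $O(\epsilon^{-2})$ iterations, at expected cost
$$O\left(\frac1{\bar\gamma\epsilon^3}\min\Big\{\frac1\epsilon,\ M+\frac{\log^2(2+\gamma/\epsilon)}{\bar\gamma}\Big\}\right).$$

#### 2.2.3 Lower bound

**Theorem 2.9.** For every $\varrho\in(0,\frac12]$ there are positive constants $G,L,\mu,M_0,\epsilon_0,c$ with the following property. Let both endpoints of the band lie in $\{0,1\}\cup[\varrho,1-\varrho]$. Let $m\ge1$, $\epsilon\le\epsilon_0$ and $M\in[M_0,\infty]$, and put
$$\bar M=\min\{M,1/\epsilon\},\qquad \tau=\gamma+\epsilon^{2/3}\bar M^{-1/3}.$$
Suppose a randomized algorithm finds an $\epsilon$-stationary point on every instance satisfying Assumptions 2.2 and 2.3. Then on some such instance, of dimension $O(\epsilon^{-2}\log(1/\epsilon))$, its expected cost is at least
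$$c\,\frac{\bar M}{\tau\epsilon^3}\min\big\{1,\sqrt{\bar M\tau}\big\}.$$

**Remark.** If also $M\ge1/\bar\gamma$, then $\bar\gamma\le\tau\le2\bar\gamma$ and $\bar M\tau\ge1$. The two theorems then agree up to the squared logarithm. They agree up to constants once $M\ge\log^2(2+\gamma/\epsilon)/\bar\gamma$. For fixed $M$, the lower bound is $\Omega(\epsilon^{-3})$ on a fixed band and $\Omega(\epsilon^{-10/3})$ at $\gamma=0$.

## 3 Applications in Other Multi-task Ranking Measures

### 3.1 Two-way Partial AUC

The two-way pAUC is the area under the ROC curve within $\{\mathrm{FPR}\le\rho_0,\ \mathrm{TPR}\ge\rho_1\}$. It is zero unless the curve passes above the corner $(\rho_0,\rho_1)$. Suppose that it does so for every task and every $w$. By inclusion-exclusion, the area is then
$$A+B-\mathrm{AUC}+(1-\rho_0)\rho_1,$$
where $A$ is the area with $\mathrm{FPR}\le\rho_0$ and $B$ is the area with $\mathrm{TPR}\ge\rho_1$.

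Exchanging the classes and replacing $h$ by $1-h$ turns $B$ into a one-way pAUC. A linear combination of the three estimators still satisfies Lemma 2.7. The fixed-band bound of Theorem 2.8 therefore applies, provided each class has density at least $\mu$ at its own threshold.

### 3.2 Average Precision and Rank-Discounted Gains

For a $C^3$ function $\Psi:[0,1]^2\to[0,1]$, consider
$$F_\Psi(w)=\frac1m\sum_{i=1}^m\mathbb E_{x\sim\mathcal P_i^+}\Psi\big(U_i(w,h_i(w;x)),\,V_i(w,h_i(w;x))\big).$$
Let $q$ be the proportion of positives. The choice $\Psi(u,v)=qv/(qv+(1-q)u+\varsigma)$ gives average precision with a fixed constant $\varsigma>0$ in its denominator. A decreasing function of $qv+(1-q)u$ gives a gain discounted by normalized rank. The ranks are exact in both cases.

**Theorem 3.1.** Under items 1 and 2 of Assumption 2.2 and Assumption 2.3, an $\epsilon$-stationary point of $F_\Psi$ can be found at expected cost
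$$O\big(\epsilon^{-3}\min\{\epsilon^{-1},M+\log^2(2/\epsilon)\}\big).$$
The hidden constant depends only on $G$, $L$ and $\Psi$.

## 4 Conclusion and Future Work

When the rates are smooth and the quantiles nondegenerate, the exact multi-task pAUC admits the optimal exponent of smooth stochastic optimization. Neither the 0-1 loss, the exact thresholds nor the number of tasks changes that exponent. The width of the band does.

The bounds do not match when $M\ll1/\bar\gamma$, and we do not know whether the logarithms are necessary. The lower bound uses each example in one call only, so it does not cover adaptive reuse of examples. The guarantees concern stationarity rather than global optimality, and the method has not been evaluated experimentally.

## A Convergence Analysis of Algorithm 2

Let $c$ be sufficiently small and $C$ sufficiently large, in terms of $G,L,\mu$.

If $\gamma<c\epsilon$, we run the algorithm on the band of width $c\epsilon$ instead. By Lemma 2.4, this changes the gradient by at most $\epsilon/2$. By (F3) below, Assumption 2.2 still holds with $\mu/2$ in place of $\mu$. We may therefore assume $\gamma\gtrsim\epsilon$ and aim for accuracy $\epsilon/2$.

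The parameters are
$$\eta=\epsilon/C,\qquad T=\lceil 8/(\eta\epsilon)\rceil,\qquad \beta_l=\min\{1,\eta\kappa_l\},$$
$$\Sigma=\sum_l\sqrt{\beta_lv_ln_l},\qquad \nu_l=C\epsilon^{-2}\,\Sigma\sqrt{\beta_lv_l/n_l}.$$

*Proof of Theorem 2.8.* **Tracking error.** Let $\bar\Delta_l$ be the mean function of $\Delta_l$, and put $\varepsilon_l^t=z_l^t-\bar\Delta_l(w_t)$. A sum of $\mathrm{Poisson}(\nu)$ copies of $X$, divided by $\nu$, has mean $\mathbb EX$ and variance $\mathbb E\|X\|^2/\nu$. Hence
$$\varepsilon_l^t=(1-\beta_l)\varepsilon_l^{t-1}+\xi_l^t,\qquad \xi_l^0=\varepsilon_l^0,$$
where, given the past, the $\xi_l^t$ are centered and independent across levels. All the $\xi_l^t$ are thus mutually orthogonal.

For $t\ge1$, each summand in step 2 equals
$$\beta_l\Delta_l(w_t)+(1-\beta_l)\big(\Delta_l(w_t)-\Delta_l(w_{t-1})\big).$$
Either $\beta_l=1$ or $\beta_l=\eta\kappa_l$. In both cases Lemma 2.7 gives $\|\xi_l^t\|_2^2\lesssim\beta_l^2v_l/\nu_l$. It also gives $\|\xi_l^0\|_2^2\lesssim\beta_lv_l/\nu_l$. Summing the geometric series at each level,
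$$\|z^t-\nabla F(w_t)\|_2^2\lesssim\sum_l\beta_lv_l/\nu_l=\epsilon^2/C .$$

**Ascent.** By Lemma 2.4, $F$ is $O(1)$-smooth, so
$$F(w_{t+1})\ge F(w_t)+\eta\|\nabla F(w_t)\|-2\eta\|z^t-\nabla F(w_t)\|-O(\eta^2).$$
Since $0\le F\le1$, averaging over $t$ gives
$$\mathbb E\|\nabla F(\bar w)\|\le \frac1{\eta T}+O(\epsilon/\sqrt C)\le\frac\epsilon2 .$$

**Cost.** Each iteration after the first has expected cost at most $6\sum_l\nu_ln_l=6C\Sigma^2/\epsilon^2$. The first costs at most $1/\eta\le T$ times this amount, because $\beta_l\ge\eta$. The total is $O(\Sigma^2\epsilon^{-4})$.

We have $v_ln_l=b_l/\gamma_l^2$ and $\gamma_l\asymp\gamma+b_l$. Using $\beta_l\le1$ gives $\Sigma\lesssim\gamma^{-1/2}$. Using $\beta_lb_l\le\min\{b_l,\eta\}+\eta M\sqrt{\gamma_lb_l}$ instead gives
$$\Sigma\le\sum_l\frac{\sqrt{\min\{b_l,\eta\}}}{\gamma_l}+\sqrt{\eta M}\sum_l\frac{b_l^{1/4}}{\gamma_l^{3/4}}
\lesssim\frac{\sqrt\eta}{\gamma}\log\Big(2+\frac\gamma\eta\Big)+\sqrt{\frac{\eta M}{\gamma}} .$$
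These two bounds prove the theorem. ∎

### A.1 Proof of Lemma 2.4

We record three facts that are also used later.

**(F1)** The functions $p_\pm,j_\pm$ are $L$-Lipschitz and vanish for $s\notin(0,1)$. They are therefore bounded by $L$, and $a$ is bounded and Lipschitz.

**(F2)** For continuous $\varphi$, we have $\mathbb E_{\mathcal P^\pm}[\varphi(h)\nabla h]=\int\varphi\,j_\pm\,ds$. To see this, differentiate $\mathbb E_{\mathcal P^-}\int_0^h\varphi=\int_0^1\varphi\,U\,ds$ in $w$ by dominated convergence, and do the same for $V$.

**(F3)** Call $u$ *regular* if it is within $r$ of a band endpoint that lies in $(0,1)$. Since $|\partial_s(p_-^2)|\le2L|\partial_sU|$ almost everywhere,
$$|p_-^2(w,s)-p_-^2(w,s')|\le2L\,|U(w,s)-U(w,s')| .$$
So if $u$ is regular and $|U(w,s)-u|\le r$, then $p_-(w,s)\ge\mu/2$. This forces $u\in(r,1-r)$, because $p_-$ vanishes at $s=0$ and $s=1$. The threshold $\lambda(w,u)$ is then the unique root of $U(w,\cdot)=u$. Its derivatives $\nabla_w\lambda=j_-/p_-$ and $\partial_u\lambda=-1/p_-$ are bounded. Treating the cases $|U-u|\le r$ and $|U-u|>r$ separately also gives
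$$|s-\lambda(w,u)|\lesssim|U(w,s)-u|\qquad(-1\le s\le2).\tag{2}$$

There are thus two cases. In the *wide* case $\gamma\ge r$, each endpoint is regular or lies in $\{0,1\}$. In the *narrow* case $\gamma<r$, (F3) rules out $\rho=0$, so all of $[\rho,\rho+r]$ is regular.

Now let $\Phi(w)=\int\psi\,p_+\,ds$, where $\psi=\Psi(U,V)$ and $\Psi$ is $C^1$. Integration by parts gives
$$\Phi(w')-\Phi(w)=\int\big(\psi(w',s)-\psi(w,s)\big)p_+(w',s)\,ds+\int\partial_s\psi(w,s)\big(V(w',s)-V(w,s)\big)ds .$$
By dominated convergence and the chain rule,
$$\nabla\Phi=\int(p_+\nabla_w\psi+j_+\partial_s\psi)\,ds=-\int\partial_u\Psi(U,V)\,a\,ds.\tag{3}$$

The same proof covers $\Psi=(u_0-u)_+$ when $u_0$ is regular, since the chain rule fails at only one $s$. For $u_0\in\{0,1\}$, this $\Psi$ is linear on $[0,1]$. By Fubini's theorem, the corresponding $\Phi$ equals $\int_0^{u_0}V(w,\lambda(w,u))\,du$. Subtracting (3) at the two endpoints gives the gradient formula.

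In the wide case, the remaining claims follow from (F1) and (F3). In the narrow case, $\nabla F_i^{\gamma'}$ is the average over $u\in[\rho,\rho+\gamma']$ of
$$\nabla_w\big[V(w,\lambda(w,u))\big]=(a/p_-)(w,\lambda(w,u)).\tag{4}$$
This function is bounded and Lipschitz in $(w,u)$, which proves the claims. ∎

### A.2 Proof of Lemma 2.5

Put $Q=\hat U-U$, and let $D$ denote the gradient in $(w,s)$. We first prove that, for fixed $w$ and $s$,
$$\Big\|\sup_{s'}|Q(w,s')|\Big\|_{24}\lesssim b,\qquad\|Q-\mathbb A\mathbf 1[\tilde h>s]\|_2\lesssim b^{3/2},\qquad\|DQ\|_4\lesssim b^{1/2}.\tag{5}$$

Let $U_n$ be the empirical tail function. Then $\hat U=K_b*U_n$ and $|K_b*U-U|\le Lb^2$. The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality $\Pr[\sup|U_n-U|>t]\le2\exp(-2nt^2)$.

The second quantity is the batch average of $S_b(\tilde h-s)-\mathbf 1[\tilde h>s]$. It has mean $O(b^2)$ and variance $O(b/n)=O(b^3)$.

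For the third bound, note that
$$D\hat U=\frac1n\sum_kK_b(\tilde h_k-s)(\nabla\tilde h_k,-1).$$
By (F2), its mean is $K_b*DU$, which is within $Lb$ of $DU$. Let $\zeta(s)=D\hat U-\mathbb ED\hat U$. Before centering, the summands of $\zeta(s)$ and of $b\zeta'(s)$ are $O(1/b)$ and are nonzero with probability $O(b)$. Independent copies of a centered vector $X$ satisfy
$$\mathbb E\Big\|\frac1n\sum_kX_k\Big\|^4\le\frac{3(\mathbb E\|X\|^2)^2}{n^2}+\frac{\mathbb E\|X\|^4}{n^3}.$$
Hence $\|\zeta(s)\|_4+b\|\zeta'(s)\|_4\lesssim b^{1/2}$, and (5) follows.

**(a)** We have $\hat\lambda\in[-1,2]$ and $\hat U(w,\hat\lambda)=u$. So (2) gives $|e|\lesssim|Q(w,\hat\lambda)|$, and (5) applies.

**(b)** Let $Y(w)=\sup_{|s-\lambda|\le|e|}\|DQ(w,s)\|$. Then
$$Y\le Lb+\|\zeta(\lambda)\|+\Big(1+\frac{e^2}{b^2}\Big)\int\frac{\|\zeta'(s)\|}{1+(s-\lambda)^2/b^2}\,ds .$$
The integral has $L^4$ norm $O(b^{1/2})$, and its prefactor has $L^{12}$ norm $O(1)$. Hölder's inequality gives $\|Y\|_3\lesssim b^{1/2}$.

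Expanding the equation $\hat U(w,\hat\lambda)=U(w,\lambda)$ yields
$$p_-(w,\lambda)\,e=Q(w,\lambda)+O(Y|e|+e^2).$$
Since $\|Ye\|_2\le\|Y\|_3\|e\|_6\lesssim b^{3/2}$, part (b) follows from (5).

**(c)** The function $\hat\lambda(\cdot,u)$ is $G$-Lipschitz, because $\hat U(w',s+G\|w-w'\|)\le\hat U(w,s)$. Along $w_t=w+t(w'-w)$, differentiate the identities $\hat U(w_t,\hat\lambda_t)=u$ and $U(w_t,\lambda_t)=u$. For almost every $t$,
$$p_-(w_t,\lambda_t)\frac{de(w_t)}{dt}=\Big\langle D\hat U(w_t,\hat\lambda_t)-DU(w_t,\lambda_t),\ \Big(w'-w,\frac{d\hat\lambda_t}{dt}\Big)\Big\rangle .$$
The right side is $O\big((Y(w_t)+|e(w_t)|)\|w'-w\|\big)$. Integrate in $t$ and apply Minkowski's inequality. ∎

### A.3 Proof of Lemma 2.6

Let $k(x^+,x^-)$ be the summand of $\hat\Gamma$, and let $k_\pm=\mathbb E[k\mid x^\pm]$. Hoeffding's decomposition reads
$$\hat\Gamma=\mathbb Ek+\mathbb A(k_++k_-)+R,\qquad\|R\|_2^2\le\|k\|_2^2/n^2.\tag{6}$$
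The bound holds because $R$ averages $n^2$ mutually orthogonal copies of $k-k_+-k_-+\mathbb Ek$, which is an orthogonal projection of $k$.

Let $Z,Z'$ be independent with density $K$. By (F2),
$$k_+=\chi(h^+)\,\mathbb E_Z\big[p_-(h^+-bZ)\nabla h^+-j_-(h^+-bZ)\big],$$
$$k_-=\mathbb E_Z\big[\chi(h^-+bZ)\big(j_+(h^-+bZ)-p_+(h^-+bZ)\nabla h^-\big)\big].$$

**The mean.** Define
$$\Xi(w,\boldsymbol\lambda,t',t)=\int_{\lambda_2+t'}^{\lambda_1+t'}\big[j_+(s)p_-(s-t)-p_+(s)j_-(s-t)\big]ds .$$
Then $\mathbb Ek=\mathbb E\,\Xi(w,\boldsymbol\lambda,bZ',bZ)$ and $\Gamma=\Xi(w,\boldsymbol\lambda,0,0)$.

We claim that $\partial_{t'}\Xi$ and $\partial_t\Xi$ are $O(1)$-Lipschitz in all their arguments. The first is a difference of values of the integrand, so (F1) suffices. The second is a sum of two terms
$$\pm\int_{\lambda_2+t'}^{\lambda_1+t'}f(w,s)\,\partial_sg(w,s-t)\,ds,$$
with $f,g$ bounded and Lipschitz. Changes in $f$ or in the limits are controlled because $\partial_sg$ is bounded. Changing $w$ or $t$ in the second factor replaces $g$ by some $\tilde g$. After integration by parts, the resulting change is $O(\|g-\tilde g\|_\infty)$. This proves the claim.

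It follows that
$$\mathbb Ek-\Gamma=b\,\mathbb E\int_0^1(Z'\partial_{t'}\Xi+Z\partial_t\Xi)(w,\boldsymbol\lambda,ybZ',ybZ)\,dy$$
is $O(b)$-Lipschitz in $(w,\boldsymbol\lambda)$. It has size $O(b^2)$, since $\mathbb EZ=\mathbb EZ'=0$.

**(a)** We have $\|k\|\lesssim b^{-1}\mathbf 1[|h^+-h^-|\le b]$, so $\|R\|_2^2\lesssim b^3$. Let $N_\pm$ be the indicator that $h^\pm$ is within $(G+2)b$ of $\lambda_1$ or $\lambda_2$. Then $\mathbb EN_\pm\lesssim b$ and $\|k_\pm-\phi_\pm\|\lesssim b+N_\pm$. Hence $\|\mathbb A(k_\pm-\phi_\pm)\|_2^2\lesssim b/n=b^3$.

**(b) and (c)** By subdividing a segment, we may assume that the argument moves by $\delta\le b$. Put $M'=0$ in (b) and $M'=M$ in (c). Let a prime on $k$ mark its value at the new argument. The formulas above give
$$\|k'-k\|\lesssim\delta\,(b^{-2}+M'b^{-1})\,\mathbf 1\big[|h^+-h^-|\le(2G+1)b\big],$$
$$\|k'_\pm-k_\pm\|\lesssim\delta\Big(1+b^{-1}N_\pm+M'\big(N_\pm+\mathbf 1[\lambda_2\le h^\pm\le\lambda_1]\big)\Big).$$
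Apply (6) to $k'-k$. The second moment of the increment of $\mathcal E$ is at most a constant times
$$\delta^2\Big[b^2+b^2\big(b^{-1}+M'^2(\lambda_1-\lambda_2+b)\big)+b^4\big(b^{-3}+M'^2b^{-1}\big)\Big].$$
This proves both parts. ∎

### A.4 Proof of Lemma 2.7

It suffices to work with a fixed task and then average over tasks.

Let $\boldsymbol\lambda$ be the true thresholds of level $l$, and let $\hat{\boldsymbol\lambda}=\boldsymbol\lambda+(e_1,e_2)$ be their estimates. An endpoint in $\{0,1\}$ has $e_k=0$. By Lemma 2.4,
$$\gamma_l(g_l-\nabla F_i^{\gamma_l})=\mathcal E(w,\hat{\boldsymbol\lambda})+I_1-I_2,\qquad I_k=\int_0^{e_k}a(w,\lambda_k+s)\,ds.\tag{7}$$
The estimated thresholds are independent of $\mathcal E$, so Lemma 2.6 may be applied conditionally on them.

**Expansion.** Lemmas 2.6(b) and 2.5(a) give $\|\mathcal E(w,\hat{\boldsymbol\lambda})-\mathcal E(w,\boldsymbol\lambda)\|_2\lesssim b^{3/2}$. Also $I_k=a(w,\lambda_k)e_k+O(e_k^2)$. Lemmas 2.6(a) and 2.5(b) then yield
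$$g_l=\nabla F_i^{\gamma_l}+\mathbb A\Phi_l+R_l,\qquad\|R_l\|_2^2\lesssim v_l,\tag{8}$$
where
$$\gamma_l\Phi_l=\phi_++\phi_-+c_1\mathbf 1[\tilde h>\lambda_1]-c_2\mathbf 1[\tilde h>\lambda_2].$$
Here $c_k=(a/p_-)(w,\lambda_k)$, except that $c_k=0$ for an endpoint in $\{0,1\}$. The function $\Phi_l$ depends on $l$ only through $\gamma_l$.

We also have $\|\Phi_l\|_2^2\lesssim1/\gamma_l$. This is immediate in the wide case. In the narrow case, (F3) and (4) give $\lambda_1-\lambda_2+\|c_1-c_2\|\lesssim\gamma_l$. Thus $\gamma_l\Phi_l$ is bounded, and it is $O(\gamma_l)$ unless one of the three scores lies in $(\lambda_2,\lambda_1]$. That event has probability $O(\gamma_l)$.

**Mean.** The partial sums telescope: $\sum_{l\le N}\mathbb E\Delta_l=\mathbb Eg_N$. This converges to $\nabla F_i$ by (8) and Lemma 2.4, since $v_N\lesssim b_N$.

**Second moment.** The case $l=0$ is immediate, so let $l\ge1$. If $\gamma_l=\gamma_{l-1}$, the first two terms of (8) cancel in $\Delta_l$. The rest has second moment $O(v_l+v_{l-1})=O(v_l)$.

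Otherwise $\gamma_l\asymp\gamma_{l-1}\asymp b$ and $v_l\asymp b$. The two gradients in (8) then differ by $O(b)$, and the centered averages have second moment $O(b^2/\gamma_l)=O(b)$.

**Increments.** The pair $\hat{\boldsymbol\lambda}$ is $O(1)$-Lipschitz in $w$, and $\mathbb E(\hat\lambda_1-\hat\lambda_2)+b\lesssim\gamma_l$. By Lemma 2.6(b) and (c), the increment of $\mathcal E(w,\hat{\boldsymbol\lambda}(w))$ has second moment
$$O\big((b+M^2b^2\gamma_l)\|w-w'\|^2\big).$$
By Lemma 2.5, the increments of $I_k$ obey the same bound, because
$$\|I_k(w)-I_k(w')\|\lesssim|e_k(w)-e_k(w')|+|e_k(w)|\,\|w-w'\| .$$

Dividing (7) by $\gamma_l$ gives the required estimate for $g_l-\nabla F_i^{\gamma_l}$. Level $l-1$ obeys it too, since $v_{l-1}\kappa_{l-1}^2\lesssim v_l\kappa_l^2$. The true gradients cancel in $\Delta_l$ if $l\ge1$ and $\gamma_l=\gamma_{l-1}$. In the remaining cases they are $O(1)$-Lipschitz and $v_l\kappa_l^2\ge b/\gamma_l^2\gtrsim1$. ∎

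## B Proof of the Lower Bound

Symbols introduced in this appendix are local to it, and constants depend only on $\varrho$. We construct one task and use $m$ identical copies of it.

For $\bar M\in[1,1/\epsilon]$, the scorer will be $M_0\bar M$-smooth. Applying the construction with $\min\{M/M_0,1/\epsilon\}$ in place of $\bar M$ changes the bound only by a constant factor.

Because the pAUC is bounded, the coercive regularizer used in [17, 18] is unavailable. We use a periodic chain instead.

**The chain.** Let $y\in\mathbb R^{T\times D}$, and let the $\theta_{tj}$ be independent and uniform on $[0,2\pi)$. Define
$$c_{tj}=\cos(\sqrt D\,y_{tj}-\theta_{tj}),\qquad q_t=\frac1D\sum_jc_{tj},\qquad o_t^\pm=\frac1D\sum_j\Big(\frac{1\pm c_{tj}}2\Big)^2 .$$
Link $t$ is *open* at $y$ if $\max\{o_t^+,o_t^-\}\ge13/32$, and *closed* otherwise. Link $0$ is always open. For fixed $y$ we have $\mathbb Eo_t^\pm=12/32$, so Hoeffding's inequality gives
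$$\Pr[\text{link }t\text{ is open at }y]\le2\exp(-D/512)\qquad(t\ge1).\tag{9}$$

Let $\psi$ be the square of a smooth nondecreasing function that equals $0$ below $13/32$ and $1$ above $14/32$. The *gates* are $\sigma_t^\pm=\psi(o_t^\pm)$, with $\sigma_0^+=1$ and $\sigma_0^-=0$. Put $\sigma_t=\sigma_t^++\sigma_t^-$ and $s_t=\sum_{k=t}^T\sigma_k$, and define
$$f=\sum_{t=1}^T\big[\sigma_{t-1}^+(q_t+1)+\sigma_{t-1}^-(q_t-1)\big],\qquad R=\sum_{t=1}^T\sigma_{t-1}e^{-s_t}q_t .$$

For $\delta\le1/2$ and given $\theta$, let the $\xi_{tj}$ be independent with density $(1+2\delta\cos(\xi-\theta_{tj}))/(2\pi)$. Define $R_\xi$ from $R$ by replacing each factor $q_t$ with $q_t^\xi=\frac1D\sum_j\cos(\sqrt D\,y_{tj}-\xi_{tj})$, leaving the gates unchanged. Then $\mathbb E_\xi R_\xi=\delta R$.

**Lemma B.1.**

- (a) We have $|f|\lesssim T$, $\|\nabla f\|\lesssim\sqrt T$ and $\|\nabla^2f\|\lesssim1$. The functions $R$ and $R_\xi$ and their first two derivatives are $O(1)$. These bounds persist if some gates are replaced by zero.
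- (b) If link $T$ is closed at $y$, then $\|\nabla f(y)\|\ge1/2$.
- (c) Replace all gates of index at least $t$ by zero. Then $f-R$ involves only $\theta_{<t}$, and $R_\xi$ involves only $\theta_{<t}$ and $\xi_{\le t}$. Near a point where link $t-1$ is closed, $R_\xi$ does not involve $\xi_t$.

*Proof of Theorem 2.9.* **Parameters.** For a small constant $c_1$, set
$$\alpha=\min\{\tau,1/\bar M\},\quad \ell=\sqrt{\alpha/\bar M},\quad\kappa=16\epsilon\ell,\quad T=\lfloor c_1/\kappa\rfloor,\quad\delta=\frac{\kappa}{c_1\alpha}.$$
The definition of $\tau$ gives
$$\epsilon\le\alpha\le\ell\le1,\qquad\alpha\le\tau\le2,\qquad\kappa\lesssim\min\{\ell^2,\tau^2\},\qquad\delta\lesssim\sqrt\epsilon.\tag{10}$$
For small $\epsilon_0$, we therefore have $T\ge1$ and $\delta\le1/2$.

**The instance.** Choose two smooth cutoffs with values in $[0,1]$:

- $\chi_0$ equals $1$ on $[\varrho/2,1-\varrho/2]$ and vanishes outside $[\varrho/4,1-\varrho/4]$.
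- $\chi_1$ equals $1$ on the band and vanishes outside $J=[\rho-\tau,\rho+\gamma+\tau]$, with $|\chi_1'|\lesssim\tau^{-1}$ and $|\chi_1''|\lesssim\tau^{-2}$.

Evaluate the chain at $y=w/\ell$, and define
$$H_\xi(w,u)=u+\chi_0(u)\big[\kappa(f-R)+c_1\alpha\chi_1(u)R_\xi\big].$$
Lemma B.1(a) gives $|\partial_uH_\xi-1|\lesssim c_1$. Fix $c_1$ so that this quantity is at most $1/2$.

Negative scores do not depend on $w$ and have tail function $U_0(s)=1-3s^2+2s^3$ on $[0,1]$. This gives item 3 of Assumption 2.2. A positive example is $x=(Z,\xi)$, with $Z$ independent and uniform on $[0,1]$. Its score is $U_0^{-1}(u(w))$, where $u(w)$ solves $H_\xi(w,u)=Z$. Consequently
$$V(w,s)=H(w,U_0(s)),\qquad H=\mathbb E_\xi H_\xi=u+\kappa\chi_0\big[f-(1-\chi_1)R\big].$$
By Lemma B.1(a) and (10), the first and second derivatives of $H$ are $O(1)$. This gives item 2.

Next we check the individual scores. We have
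$$\|\nabla u(w)\|\lesssim(\sqrt\kappa+\alpha)/\ell\lesssim\min\{1,\tau/\ell\}.$$
The term $\kappa\chi_0(f-R)$ has bounded second derivatives. The $ww$, $wu$ and $uu$ derivatives of the term containing $R_\xi$ are $O(\alpha/\ell^2)$, $O(\alpha/(\ell\tau))$ and $O(\alpha/\tau^2)$. Implicit differentiation therefore gives
$$\|\nabla^2u(w)\|\lesssim1+\alpha/\ell^2\lesssim\bar M .$$
The value $u(w)$ varies only within $[\varrho/4,1-\varrho/4]$, where $U_0^{-1}$ has bounded derivatives. So the scorer is $O(1)$-Lipschitz and $O(\bar M)$-smooth.

Since $\chi_1=1$ on the band,
$$F(w)=\rho+\gamma/2+c_0\kappa f(w/\ell),$$
where $c_0\ge1/2$ is the average of $\chi_0$ over the band. By Lemma B.1(b),
$$\|\nabla F(w)\|\ge4\epsilon\quad\text{whenever link }T\text{ is closed at }w/\ell.\tag{11}$$

**Few calls are informative.** Put
$$n_0=\lfloor1/(2048\delta^2)\rfloor,\qquad N=T(n_0+1)/(40\tau).$$
Suppose that, for every $\theta$, an algorithm finds an $\epsilon$-stationary point at expected cost at most $N/4$. Stop it before its cost would exceed $N$. By (11) and two applications of Markov's inequality, link $T$ is still open at its output with probability at least $1/2$.

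A call is *informative* if it draws a positive example and $u(w)\in J$ at one of its points. The cutoff $\chi_1$ vanishes outside the interior of $J$, and $H_\xi$ is increasing in $u$. So whether a call is informative does not depend on its $\xi$, and neither does the answer to an uninformative call.

For each point, $u(w)\in J$ has conditional probability at most $\frac32|J|\le5\tau$. The expected number of informative calls is thus at most $5\tau N$, and
$$\Pr[\text{at least }T(n_0+1)\text{ calls are informative}]\le1/8.\tag{12}$$

**Each link needs many informative calls.** Count the output as one last, unanswered call. The *$t$-run* uses the same randomness as the true run, but with all gates of index at least $t$ set to zero. A call is *$t$-informative* if it is informative and link $t-1$ is open at one of its points.

By Lemma B.1(c), the $t$-run uses $\xi_t$ only in its answers to $t$-informative calls. Those calls can be recognized without $\xi_t$ or $\theta_{\ge t}$. We may therefore read their values of $\xi_t$, in order, from a list that is i.i.d. given $\theta_t$.

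Consider the points submitted in the $t$-run before its $(n_0+1)$-st $t$-informative call is answered. There are at most $N+1$ of them. They are functions of the first $n_0$ list entries and of variables independent of the list and of $\theta_{\ge t}$. Let $B_t$ be the event that some link of index at least $t$ is open at one of these points.

Let $\Pr_0$ be the law under which those $n_0$ entries are instead uniform and independent of $\theta$. By (9),
$$\Pr\nolimits_0[B_t]\le2(N+1)T\exp(-D/512).$$
The likelihood ratio of the true law with respect to $\Pr_0$ has second moment $(1+2\delta^2)^{n_0D}\le\exp(D/1024)$. The Cauchy–Schwarz inequality gives
$$\Pr[B_t]\le\sqrt{2(N+1)T}\,\exp(-D/2048).$$
Some $D=O(\log(1/\epsilon))$ therefore ensures $\sum_t\Pr[B_t]\le1/8$.

In the true run, let $k_t$ be the first call at which a link of index at least $t$ is open. The sequence $k_t$ is nondecreasing. The true run and the $t$-run agree up to and including the submission of call $k_t$.

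Suppose no $B_t$ occurs and link $T$ is open at the output. Then, for every $t$, at least $n_0+1$ calls before $k_t$ are $t$-informative. These calls lie in $[k_{t-1},k_t)$, so they are distinct for different $t$. By (12), link $T$ is therefore open at the output with probability at most $1/4$, a contradiction.

Hence some $\theta$ forces expected cost greater than
$$\frac N4\gtrsim\frac{\alpha^2}{\tau\epsilon^3\ell^3}=\frac{\bar M}{\tau\epsilon^3}\min\big\{1,\sqrt{\bar M\tau}\big\}.\qquad∎$$

### B.1 Proof of Lemma B.1

**(a)** The functions $q_t$, $q_t^\xi$ and $\sigma_t^\pm$ depend only on the row $y_t$. Their values, gradients and Hessians are $O(1)$, uniformly in $D$. Each row enters at most two summands of $f$, which gives the bounds on $f$.

Since $\psi$ is a square, $\|\nabla\sigma_t\|^2\lesssim\sigma_t$. The rows are disjoint, so $\|\nabla s_t\|^2\lesssim s_t$ and $\|\nabla^2s_t\|\lesssim1$. Hence $e^{-s_t}q_t^\xi$ and its first two derivatives are $O(e^{-s_t/2})$. The intervals $[s_t,s_{t-1}]$ do not overlap and have lengths $\sigma_{t-1}\le2$, so
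$$\sum_t\sigma_{t-1}e^{-s_t/2}\lesssim\int_0^\infty e^{-s/2}ds\lesssim1.\tag{13}$$

Differentiate $R_\xi$ at most twice along a unit vector with rows $v_t$. There are three kinds of terms.

- Terms with no derivative on $\sigma_{t-1}$ sum to $O(1)$ by (13).
- Terms with one such derivative sum to $O\big(\sum_t\sqrt{\sigma_{t-1}}\,\|v_{t-1}\|e^{-s_t/2}\big)$, which is $O(1)$ by (13) and Cauchy–Schwarz.
- Terms with two sum to $O\big(\sum_t\|v_{t-1}\|^2\big)=O(1)$.

Taking $\xi=\theta$ covers $R$. The argument is unchanged if some gates are zero.

**(b)** As a function of the variables $c_{tj}$, the chain satisfies
$$D\frac{\partial f}{\partial c_{tj}}=\sigma_{t-1}+\psi'(o_t^+)\frac{1+c_{tj}}2(1+q_{t+1})+\psi'(o_t^-)\frac{1-c_{tj}}2(1-q_{t+1})\ge\sigma_{t-1}.$$
The last two terms are absent for $t=T$. Take the first $t\ge1$ with $\max\{o_t^+,o_t^-\}<7/16$, which exists because link $T$ is closed. Then $\sigma_{t-1}\ge1$, and
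$$\|\nabla f\|^2\ge\frac1D\sum_j(1-c_{tj}^2)=2(1-o_t^+-o_t^-)>\frac14 .$$

**(c)** All summands beyond the $t$-th vanish, and $s_t=0$. The term $\sigma_{t-1}q_t$ therefore cancels in $f-R$. In $R_\xi$, the variable $\xi_t$ occurs only through $\sigma_{t-1}q_t^\xi$. ∎

## C Derivation for Other Ranking Measures

*Proof of Theorem 3.1.* Neither (3), (5) nor Lemma 2.6 uses item 3 of Assumption 2.2. All integrals below are over $s\in[-1,2]$.

Put $\omega=-\partial_u\Psi$ and $W=\omega(U,V)$. By (3), the gradient for one task is $\int Wa$, which is bounded and Lipschitz.

Add an independent positive example to each triple, and use these examples to form $\hat V$ in the same way as $\hat U$. The bounds (5) hold for $\hat V-V$ as well. Define
$$\hat W=\omega(\hat U,\hat V),\qquad\hat a(w,s)=-\partial_s\hat\Gamma(w,(2,s)),\qquad g_l=\int\hat W\hat a .$$
The random functions $\hat W$ and $\hat a$ are independent. Lemma 2.6(b) and Fatou's lemma give $\|\hat a-a\|_2\lesssim b^{1/2}$ at each point. For every $C^1$ function $f$, integration by parts gives
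$$\int f\,(\hat a-a)=f(-1)\,\mathcal E(w,(2,-1))+\int f'(s)\,\mathcal E(w,(2,s))\,ds.\tag{14}$$

**Expansion.** The error of $g_l$ is
$$\int W(\hat a-a)+\int(\hat W-W)a+\int(\hat W-W)(\hat a-a).$$
Up to $O(b^{3/2})$ in $L^2$, each of the first two terms is a centered average of a function that does not depend on the level. For the first term, use (14) and Lemma 2.6(a). For the second, use (5) and a Taylor expansion of $\omega$. The third term is $O(b\cdot b^{1/2})$ by independence. Thus (8) holds with $\gamma_l=1$.

**Increments.** By (5), $\|\hat W-W\|_2\lesssim b$ and $\|\nabla_w(\hat W-W)\|_2\lesssim b^{1/2}$. So $\int(\hat W-W)a$ is $O(b^{1/2})$-Lipschitz in $L^2$.

The rest of the error is $\int\hat W(\hat a-a)$, and we change its two factors one at a time. By independence, changing $\hat W$ contributes $O(b^{1/2}\|w-w'\|)$ in $L^2$. To change $\hat a-a$, condition on $\hat W$ and apply (14) and Lemma 2.6(c). Since $\hat U$ and $\hat V$ are monotone, $\int|\partial_s\hat W|\lesssim1$. This change therefore contributes $O\big((b^{1/2}+Mb)\|w-w'\|\big)$.

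Lemma 2.7 thus holds for $F_\Psi$ with $\gamma_l=1$, and the proof of Theorem 2.8 applies with $\gamma=1$. ∎
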